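# On the convexity laws inherited by slicing and non-slicing floorplans

Claude

*Autonomous unpublished manuscript*

*Keywords:* Slicing floorplan, Non-slicing floorplan, Shape function, Convexity of area

## Abstract

The convexity of the area of a slicing floorplan amounts to a lower bound on the second derivative of the shape function, which passes from the blocks to the layout. In this paper, all continuous positive bounds that pass in this way and are independent of the units of the two axes are determined, for every floorplan whose blocks have continuous convex shape functions. It is shown that all non-slicing floorplans inherit the same bounds, and that slicing floorplans inherit strictly more. One explicit bound is inherited by a floorplan if and only if the floorplan is slicing. It is also proved that if the blocks obey a bound inherited by all slicing floorplans, then every floorplan obeys 3/4 of that bound. The constant cannot be increased for any non-slicing floorplan. Finally, a four-block wheel is given whose shape function cannot be approximated by slicing floorplans built from any number of rescaled copies of its blocks.

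## 1. Introduction

Once the relative positions of the blocks of a layout are fixed, their dimensions remain to be chosen. The available trade-off is described by the shape function, which gives the least height for each width [1,2]. Lower bounds on the second derivative of this function decide in which variables the sizing problem is convex, and how sharp its optimum is.

For blocks of constant area, sizing becomes convex in logarithmic variables, whether or not the floorplan is slicing [3–5]. Analog devices do not have constant area. Unutulmaz, Dündar and Fernández sized non-slicing analog floorplans through a sequence of convex problems [6]. They later proved that a compact slicing floorplan has an area that is convex in its width whenever its blocks do [7]. Their proof follows a second-order inequality up the slicing tree. Slicing and non-slicing floorplans have also been compared in packing density [8] and in the complexity of discrete sizing [9].

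The argument of [7] raises two questions that appear not to have been studied. Which other inequalities can be carried up a slicing tree? How much of such an inequality survives when there is no slicing tree? Both are answered here.

A *block* is given by its shape function $h:[w_{\min},\infty)\to(0,\infty)$, where $w_{\min}>0$. Two assumptions are made:

- The function $h$ is continuous, convex and non-increasing.
- It is constant from some width $w_{\max}\ge w_{\min}$ on, so that any further width is dead space.

A block is *hard* if $h$ is constant. Discrete variants are not considered.

A *floorplan* with $n$ blocks is given by a sequence pair [10], that is, by a permutation $\pi$. For $i<j$, block $i$ lies to the left of block $j$ if $\pi(i)<\pi(j)$, and below it otherwise. The layout has width and height

$$\mathcal W=\max_I\sum_{i\in I}w_i,\qquad \mathcal H=\max_J\sum_{j\in J}h_j(w_j),\tag{1}$$

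where $I$ and $J$ run over the increasing and the decreasing subsequences of $\pi$. The shape function $H(W)$ is the least $\mathcal H$ subject to $\mathcal W\le W$. By convexity and compactness it satisfies the two assumptions, so a floorplan is again a block.

A floorplan is *slicing* if it is obtained from single blocks by horizontal and vertical combinations. This is the case exactly when no four entries of $\pi$ are ordered as 2413 or 3142 [11]. These two four-block floorplans are called *wheels*. They are the usual pinwheels with an empty center.

A point $w>w_{\min}$ is *regular* if $h$ has a second-order Taylor expansion there. Almost every point is regular. At such a point we put

$$s=-\frac{w\,h'}{h},\qquad \kappa=\frac{w^2h''}{h}.\tag{2}$$

These numbers are unchanged by *rescaling*, that is, by replacing $h(w)$ with $\mu h(w/\lambda)$ for $\lambda,\mu>0$. Any inequality $h''\ge F(w,h,h')$ that is invariant under rescaling therefore has the form

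$$\kappa\ge p(s).\tag{3}$$

A *law* is a continuous function $p:(0,\infty)\to(0,\infty)$. A block *obeys* $p$ if (3) holds at every regular point with $s>0$. A floorplan *inherits* $p$ if it obeys $p$ whenever all its blocks do. The *transpose* of $p$ is $p^*(s)=s^3p(1/s)$.

The area $\psi=wh$ satisfies $w^2\psi''/\psi=\kappa-2s$, so the condition of [7] is the law $2s$. Convexity in logarithmic variables is the law $s+s^2$.

In this work the laws inherited by each floorplan are determined. They are listed in Table 1.

**Table 1.** Laws inherited by a floorplan with at least two blocks.

| Floorplan | It inherits $p$ if and only if |
|---|---|
| A single column | $p$ is convex and $p(0^+)=0$ |
| A single row | $p^*$ is convex and $p^*(0^+)=0$ |
| Any other slicing floorplan | both conditions above hold |
| Any non-slicing floorplan | $s^2/p(s)$ is concave |

The two familiar laws satisfy the last condition, so they do not distinguish slicing from non-slicing floorplans. The law

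$$B(s)=\begin{cases}(3s^2-s^3)/2,& s\le1,\\ (3s-1)/2,& s\ge 1\end{cases}\tag{4}$$

does distinguish them. It also determines the largest possible loss in passing from one class to the other, which is the factor $3/4$.

Some of the tools have precedents. The third row of Table 1 requires $a^3p(b/a)$ to be convex in $a$ and in $b$ separately, a notion long studied in the calculus of variations. We have

$$a^3B(b/a)=3\int_0^\infty(a-\tau)_+(b-\tau)_+\,d\tau,$$

so $B$ is an average of translates of Šverák's truncated determinant [12,13]. Theorem 4 is analogous to the extremal property of Burkholder's function proved in [14]. Lagrange multipliers on the constraint graphs, used in Theorem 6, were applied to floorplan sizing in [15]. The averaging in Theorem 5 resembles the aggregation of elasticities of substitution in economics [16]. No theorem from these works is needed below.

Basic properties of laws are collected in Section 2. Slicing and non-slicing floorplans are treated in Sections 3 and 4. In Section 5 the results are combined and extended to arbitrary block libraries. Sharpness is verified in Section 6, and Section 7 concludes the paper.

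## 2. Convexity laws of blocks

**Theorem 1.** *Let $p$ be a law.*

*(a) If (3) holds at almost every point with $s>0$, then the block obeys $p$.*

*(b) If blocks obeying $p$ converge pointwise to a block $h$ on an open interval, then (3) holds at the regular points of $h$ with $s>0$ in that interval.*

*(c) Exchanging width and height maps $(s,\kappa)$ to $(1/s,\kappa/s^3)$ when $s>0$. Hence a block obeys $p$ if and only if the exchanged block obeys $p^*$.*

*(d) For any $s>0$ and $\kappa>p(s)$, some block obeying $p$ has a regular point with these values.*

**Proof.** Let $h'$ denote the right derivative, and put $F_h=h\,w^{-2}p(-wh'/h)$ where $h'<0$. Since $h'$ is non-decreasing, the hypothesis of (a) gives

$$h'(v)-h'(u)\ge\int_u^vF_h\,dw\qquad\text{for } u<v,\ h'(v)<0.\tag{5}$$

At a regular point with $s>0$, both $h'$ and $F_h$ are continuous. Integrating (5) once more from that point yields $h''\ge F_h$, which proves (a).

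When convex functions converge pointwise, their derivatives converge wherever the limit is differentiable. By Fatou's lemma, (5) passes to the limit for such $u$ and $v$. Differentiating gives (3) almost everywhere, and the argument for (a) proves (b).

The inverse function has derivatives $1/h'$ and $-h''/(h')^3$. Substituting these in (2) proves (c).

For (d), take $h(w)=1-s(w-1)+\kappa(w-1)^2/2$ on $[1-\delta,1+\delta]$, continued by a constant. This block obeys $p$ for small $\delta$, because $p$ is continuous. □

**Theorem 2.** *Let $p$ and $\tilde p$ be laws, and suppose that a floorplan obeys $\tilde p$ whenever its blocks obey $p$. Then the same holds for every floorplan obtained from it by deleting blocks.*

**Proof.** Fill the smaller floorplan with blocks obeying $p$, and let $G$ be its shape function. Restore the deleted blocks as hard $\varepsilon\times\varepsilon$ squares, which obey every law. The resulting shape function $H_\varepsilon$ obeys $\tilde p$. By (1),

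$$G(W)\le H_\varepsilon(W)\le G(W-n\varepsilon)+n\varepsilon .$$

Letting $\varepsilon\to0$ and using Theorem 1(b) completes the proof. □

## 3. Convexity laws of slicing floorplans

The vertical combination of two blocks has shape function $h=h_1+h_2$. At a common regular point, with $\lambda=h_1/h$, we have

$$(s,\kappa)=\lambda(s_1,\kappa_1)+(1-\lambda)(s_2,\kappa_2).\tag{6}$$

By rescaling, any two regular points can be combined in this way with any $\lambda\in(0,1)$. Every block has regular points with $(s,\kappa)=(0,0)$, namely those beyond $w_{\max}$.

**Theorem 3.** *The vertical combination inherits $p$ if and only if $p$ is convex and $p(0^+)=0$. The horizontal combination inherits $p$ if and only if $p^*$ is convex and $p^*(0^+)=0$.*

**Proof.** Suppose that $p$ is convex and $p(0^+)=0$, and set $p(0)=0$. For two blocks obeying $p$, equation (6) gives

$$\kappa\ge\lambda p(s_1)+(1-\lambda)p(s_2)\ge p(s)$$

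almost everywhere. Theorem 1(a) then applies.

Conversely, suppose that $p$ is inherited. Apply (6) to blocks from Theorem 1(d) and let $\kappa_i\downarrow p(s_i)$. This shows that $p$ is convex. Taking $(s_2,\kappa_2)=(0,0)$ instead gives $p(\lambda s)\le\lambda p(s)$, so $p(0^+)=0$.

The second statement follows from the first by Theorem 1(c). □

A law satisfying both conditions of Theorem 3 is called a *slicing law*. By induction on the slicing tree, these are exactly the laws inherited by all slicing floorplans. The laws

$$cB(\sigma s),\qquad cs,\qquad cs^2\qquad(c,\sigma>0)\tag{7}$$

are called *basic*. The following theorem shows that they generate all slicing laws.

**Theorem 4.** *Every basic law is a slicing law. For every slicing law $p$ and every $s_0>0$, there is a basic law $b\le p$ with $b(s_0)=p(s_0)$.*

**Proof.** From (4), $B$ is convex, $B(0^+)=0$ and $B^*=B$. The laws $s$ and $s^2$ are convex, vanish at 0 and are transposes of each other. Both the slicing laws and the basic laws are preserved by $p\mapsto p^*$ and by $p(s)\mapsto cp(\sigma s)$. This proves the first claim, and allows these operations to be used in proving the second.

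Let $m_\pm=s_0p'_\pm(s_0)/p(s_0)$, where $p'_\pm$ are the one-sided derivatives. The corresponding numbers for $p^*$ at $1/s_0$ are $3-m_\mp$. Replacing $p$ by $p^*$ if necessary, we may assume that $m_-\le3/2$. Convexity and $p(0^+)=0$ give $m_-\ge1$. If $m_-=1$, the left tangent at $s_0$ has the form $cs$ and is the required law.

Otherwise $m_-=3\sigma/(3\sigma-1)$ for some $\sigma\ge1$. Scale the argument and the values of $p$ so that $s_0=\sigma$ and $p(\sigma)=B(\sigma)$. Then $p'_-(\sigma)=3/2$, and convexity yields

$$p(s)\ge\frac{3s-1}{2}\quad\text{for all } s,\qquad p'_-(1)\le\frac32 .$$

In particular $p\ge B$ on $[1,\infty)$. Furthermore,

$$p^*(1)=p(1)\ge1,\qquad (p^*)'_+(1)=3p(1)-p'_-(1)\ge\frac32 .$$

Since $p^*$ is convex, it follows that $p^*\ge B$ on $[1,\infty)$. Transposing gives $p\ge B$ on $(0,1]$. □

## 4. Convexity laws of non-slicing floorplans

A vertical combination averages the pair $(s,\kappa)$. A wheel averages a different pair. For $s,\kappa>0$, define

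$$\theta=\frac{s}{1+s},\qquad r=\frac{s^2}{(1+s)\,\kappa}.\tag{8}$$

**Theorem 5.** *Let two blocks have regular points with positive $s$ and $\kappa$, and with coordinates $(\theta_1,r_1)$ and $(\theta_2,r_2)$, where $\theta_1>\theta_2$. Either wheel can be filled with rescaled copies of these blocks so that it has a regular point with*

$$(\theta,r)=\Big(\frac{\theta_1+\theta_2}{2},\ \frac{r_1+r_2}{2}\Big).$$

*Consequently, if a wheel inherits $p$, then $s^2/p(s)$ is concave.*

**Proof.** Rescale block $i$ so that its regular point has width $\theta_i$ and height $1-\theta_i$. By (2) and (8), $h_i'=-1$ and $h_i''=1/r_i$ at that point.

Label the positions $(a,b,c,d)=(1,2,3,4)$ in 2413, and $(a,b,c,d)=(2,4,1,3)$ in 3142. In both cases (1) reads

$$\begin{aligned}\mathcal W&=\max(w_a+w_b,\ w_c+w_d,\ w_a+w_d),\\ \mathcal H&=\max(h_a+h_c,\ h_b+h_d,\ h_b+h_c).\end{aligned}\tag{9}$$

Place block 1 at $b$ and $c$, and block 2 at $a$ and $d$. Each maximum is at least the average of its first two entries. Since $h_1$ and $h_2$ are convex and non-increasing,

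$$H(W)\ge G(W):=\min_{u+v=W}\big(h_1(u)+h_2(v)\big).$$

Put $W_0=\theta_1+\theta_2$ and $e_i(x)=h_i(\theta_i+x)-h_i(\theta_i)+x$. Each $e_i$ is convex and equals $x^2/(2r_i)+o(x^2)$. Therefore the minimizers of $e_1(x)+e_2(y)$ subject to $x+y=\varepsilon$ are $O(\varepsilon)$, and

$$G(W_0+\varepsilon)=2-W_0-\varepsilon+\frac{\varepsilon^2}{2(r_1+r_2)}+o(\varepsilon^2).\tag{10}$$

Give both copies of each block its minimizing width. Because $\theta_1>\theta_2$, the third entries in (9) are smaller than the first two when $\varepsilon$ is small. Hence $H=G$ near $W_0$. Substituting (10) in (2) and (8) gives the stated point.

Now suppose that a wheel inherits $p$, and let $q(s)=s^2/p(s)$. In the coordinates (8), the law reads

$$r\le R(\theta):=(1-\theta)\,q\Big(\frac{\theta}{1-\theta}\Big).\tag{11}$$

Use blocks from Theorem 1(d) and let $r_i\uparrow R(\theta_i)$. The first part shows that $R$ is midpoint concave. It is continuous, so it is concave. Concavity of $R$ and concavity of $q$ are each equivalent to concavity of the homogeneous function $y\,q(x/y)$ on $x,y>0$. Thus $q$ is concave. □

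The next theorem shows that no floorplan imposes a further restriction.

**Theorem 6.** *If $q(s)=s^2/p(s)$ is concave, then every floorplan inherits $p$.*

**Proof.** Let $\alpha+\beta s$ be a supporting line of $q$. It is positive on $(0,\infty)$, so $\alpha,\beta\ge0$ and they are not both zero. A block obeying $p$ satisfies

$$h''\ge\frac{(h')^2}{\alpha h-\beta wh'}\tag{12}$$

at its regular points with $h'<0$. Every point of $q$ lies on a supporting line, so it suffices to show that the floorplan satisfies (12) when its blocks do.

First, (12) is converted into a linear inequality. For a block and $t>0$, let

$$c(t)=\min_w\big(tw+h(w)\big).$$

Let $t_1\le t_2$, and let $w_1\ge w_2$ be corresponding minimizers. On $(w_2,w_1)$ we have $-t_2\le h'\le-t_1$. Integrating (12) over this interval gives

$$t_2-t_1\ge(w_1-w_2)\,\frac{t_1^2}{\alpha h(w_2)+\beta t_2w_1}.$$

Hence the minimizer $w(t)$ is unique and locally Lipschitz. It follows that $c'=w(t)$ and $c-tc'=h(w(t))$. Letting $t_2\to t_1$ gives

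$$-t^2c''\le\alpha(c-tc')+\beta tc'\qquad\text{almost everywhere.}\tag{13}$$

Among functions with locally Lipschitz derivative, (13) is preserved by sums and by the substitution $c(t)\mapsto\mu c(\lambda t)$. It also holds for affine functions with non-negative coefficients.

Next, let $X$ and $Y$ be the convex hulls of the incidence vectors of the sets $I$ and $J$ in (1). Let

$$K_i=\{(w,y):\ w_{i,\min}\le w\le w_{i,\max},\ \ h_i(w)\le y\le h_i(w_{i,\min})\}.$$

All these sets are compact and convex, so the minimax theorem gives

$$C(t):=\min_W\big(tW+H(W)\big)=\max_{f\in X,\ g\in Y}\ \sum_i\ \min_{(w,y)\in K_i}(tf_iw+g_iy).\tag{14}$$

If $f_ig_i>0$, the $i$-th summand is $g_ic_i(tf_i/g_i)$. Otherwise it is affine in $t$ with non-negative coefficients. Thus, for fixed $f$ and $g$, the sum has a locally Lipschitz derivative and satisfies (13).

Finally, let $W_0$ be a regular point of $H$, with $H_0=H(W_0)$ and $t_0=-H'(W_0)>0$. Fix $f$ and $g$ attaining the maximum in (14) at $t_0$, and call the resulting sum $D(t)$. Then

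$$D(t)\le tW+H(W)\quad\text{for all } t \text{ and } W,\tag{15}$$

with equality at $(t_0,W_0)$. Therefore $D'(t_0)=W_0$ and $D(t_0)-t_0D'(t_0)=H_0$. Put $M=(\alpha H_0+\beta t_0W_0)/t_0^2$. The right side of (13) is continuous, so integrating twice yields

$$D(t_0+\delta)\ge H_0+(t_0+\delta)W_0-\tfrac12M\delta^2-o(\delta^2).$$

Using (15) with $W=W_0+\varepsilon$ and $t=t_0-\varepsilon/M$, we obtain

$$H(W_0+\varepsilon)\ge H_0-t_0\varepsilon+\frac{\varepsilon^2}{2M}-o(\varepsilon^2).$$

Hence $H''(W_0)\ge1/M$, which is (12) for $H$. □

## 5. Convexity laws of any floorplan

**Theorem 7.** *A floorplan with at least two blocks inherits exactly the laws given in Table 1. Any floorplan is slicing if and only if it inherits $B$.*

**Proof.** For slicing floorplans, sufficiency follows from Theorem 3 by induction. For non-slicing floorplans it is Theorem 6.

By deleting blocks, a column can be reduced to a vertical pair and a row to a horizontal pair. Any other slicing floorplan can be reduced to either pair. A non-slicing floorplan can be reduced to a wheel, by the characterization in [11]. Necessity therefore follows from Theorems 2, 3 and 5.

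The law $B$ is a slicing law. However, $s^2/B(s)=2/(3-s)$ is strictly convex on $(0,1]$, so no non-slicing floorplan inherits $B$. □

Although a non-slicing floorplan may violate a slicing law, the violation is uniformly bounded.

**Theorem 8.** *If all blocks of a floorplan obey a slicing law $p$, then the floorplan obeys $\frac34p$.*

**Proof.** Let $A(s)=3s^2/(2(1+s))$. For $s\le1$,

$$\frac{B(s)}{A(s)}=\frac{(3-s)(1+s)}{3}\in\Big[1,\frac43\Big].$$

Since $A^*=A$ and $B^*=B$, we have $\frac34B\le A\le B$ everywhere. The function $s^2/A(s)$ is affine. Therefore, for every basic law $b$, there is a law $\tilde b$ with $\frac34b\le\tilde b\le b$ and $s^2/\tilde b$ affine. For $b=cs$ and $b=cs^2$, take $\tilde b=b$.

Consider a regular point of the floorplan with $s=s_0>0$, and choose $b$ by Theorem 4. The blocks obey $\tilde b$, so by Theorem 6 the floorplan obeys $\tilde b$. At the point considered,

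$$\kappa\ge\tilde b(s_0)\ge\tfrac34b(s_0)=\tfrac34p(s_0).\qquad\square$$

The comparison can also be made without choosing a law in advance. A *library* is a set of blocks that is closed under rescaling and contains a block that is not hard. The *profile* of a family of blocks assigns to each $s>0$ the infimum of $\kappa$ over all regular points with that value of $s$. It is $\infty$ if there are no such points.

Let $P_{\rm L}$ be the profile of a library. Let $P_{\rm S}$ be the profile of all slicing floorplans built from it, single blocks included, and let $P_{\rm A}$ be the profile of all floorplans built from it.

**Theorem 9.** *For every library,*

$$\tfrac34P_{\rm S}\le P_{\rm A}\le P_{\rm S}.\tag{16}$$

*Moreover, unless $P_{\rm S}$ vanishes identically:*

*(a) $P_{\rm S}$ is the supremum of the basic laws lying below $P_{\rm L}$.*

*(b) $s^2/P_{\rm A}$ is the least concave majorant of $s^2/P_{\rm L}$.*

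*(c) $P_{\rm A}$ is also the profile of the floorplans obtained by nesting only horizontal combinations, vertical combinations and wheels.*

**Proof.** By (6), $P_{\rm S}$ is convex and $P_{\rm S}(\lambda s)\le\lambda P_{\rm S}(s)$ for $0<\lambda<1$. By Theorem 1(c), the same holds for $P_{\rm S}^*$. For $s<u$, these inequalities give

$$P_{\rm S}(s)\le\frac su\,P_{\rm S}(u),\qquad P_{\rm S}(u)\le\frac{u^2}{s^2}\,P_{\rm S}(s).$$

The library contains a block that is not hard, so $P_{\rm S}$ is finite somewhere, and hence everywhere. If it vanishes somewhere, it vanishes identically and (16) is trivial.

Otherwise $P_{\rm S}$ is positive and, being convex, continuous. It is thus a slicing law obeyed by the library, and Theorem 8 gives (16). Every basic law below $P_{\rm L}$ is inherited by slicing floorplans, so it lies below $P_{\rm S}$. Together with Theorem 4, this proves (a).

Let $P_{\rm N}$ be the profile of the nested floorplans in (c). Then $P_{\rm A}\le P_{\rm N}\le P_{\rm S}$, so $P_{\rm N}$ is positive and finite. It is convex by (6), and hence continuous. By Theorem 5, the function $R$ in (11) associated with $P_{\rm N}$ is midpoint concave. Therefore $s^2/P_{\rm N}$ is a concave majorant of $s^2/P_{\rm L}$.

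The least concave majorant $\hat q$ thus exists and satisfies $\hat q\le s^2/P_{\rm N}$. It is non-negative and positive somewhere, so by concavity it is positive everywhere. The library obeys the law $s^2/\hat q$, and Theorem 6 gives

$$P_{\rm A}\ge s^2/\hat q\ge P_{\rm N}\ge P_{\rm A}.$$

This proves (b) and (c). □

## 6. Verification of sharpness

The constant $3/4$ is already approached with power-law blocks. For $k>1$, let $\mathcal L_k$ consist of the rescaled copies of the two blocks $h=w^{-k}$ and $h=w^{-1/k}$, each with $w_{\min}=1/2$ and $w_{\max}=2$. Put

$$c_k=\frac{2k(k+1)}{3k-1},\qquad \kappa_k=\frac{(k+1)^2}{2k}.$$

**Theorem 10.** *Every slicing floorplan built from $\mathcal L_k$ obeys $c_kB$. Either wheel can be filled from $\mathcal L_k$ so that it has a regular point with $s=1$ and $\kappa=\kappa_k<c_k$. Consequently:*

*(a) On no open interval containing that point is the shape function of this wheel a pointwise limit of shape functions of slicing floorplans built from $\mathcal L_k$.*

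*(b) For every non-slicing floorplan and every $\gamma>3/4$, there are a slicing law $p$ and blocks obeying $p$ for which the floorplan does not obey $\gamma p$.*

**Proof.** At their regular points with $s>0$, the two blocks have

$$(s,\kappa)=\big(k,\ k(k+1)\big)\qquad\text{and}\qquad(s,\kappa)=\Big(\frac1k,\ \frac{k+1}{k^2}\Big).$$

Both points lie on the graph of $c_kB$, so the first claim follows from Theorems 3 and 4.

In the coordinates (8), the points have $\theta_1=k/(k+1)$, $\theta_2=1/(k+1)$ and $r_1=r_2=k/(k+1)^2$. Theorem 5 gives a wheel with $\theta=1/2$ and the same $r$, that is, with $s=1$ and $\kappa=\kappa_k$. We have $B(1)=1$ and

$$\frac{\kappa_k}{c_k}=\frac{(k+1)(3k-1)}{4k^2}=1-\frac{(k-1)^2}{4k^2}.\tag{17}$$

This ratio is less than 1, so (a) follows from Theorem 1(b).

The ratio tends to $3/4$ as $k\to\infty$. This proves (b) for both wheels, with $p=c_kB$ and $k$ large. Every non-slicing floorplan can be reduced to a wheel by deleting blocks, so Theorem 2 gives (b) in general. □

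Some values are listed in Table 2.

**Table 2.** Slicing floorplans vs. a wheel, at $s=1$.

| $k$ | Lower bound $c_k$ for slicing floorplans | Value $\kappa_k$ for the wheel | Ratio |
|---|---|---|---|
| 2 | 12/5 | 9/4 | 15/16 |
| 3 | 3 | 8/3 | 8/9 |
| 10 | 220/29 | 121/20 | 319/400 |

The case $k=2$ can be checked by hand. Take two blocks $h=4/w^2$ at size $2\times1$ and two blocks $h=2/\sqrt w$ at size $1\times2$. They form a $3\times3$ wheel around a unit hole. Each block has $h'=-1$ and $h''=3/2$, so the wheel has $H'=-1$ and $H''=3/4$.

The area of this wheel is minimal at $W=3$, where $W^2\psi''/\psi=1/4$. Every slicing floorplan built from $\mathcal L_2$ has $W^2\psi''/\psi\ge2/5$ at each regular stationary point of its area, however many blocks it contains. The minimum of the wheel is thus flatter than any that slicing can produce from these blocks.

## 7. Conclusion

For blocks with continuous convex shape functions, the rescaling-invariant convexity laws inherited by every floorplan have been determined. Slicing floorplans preserve a form of convexity that every non-slicing floorplan can violate, and the single law (4) detects the difference. A four-block wheel accounts for all of this difference, since any law that it inherits is inherited by all floorplans.

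In practice, a law proved by induction on the slicing tree holds unchanged for arbitrary floorplans exactly when $s^2/p(s)$ is concave. In every case it holds after multiplication by $3/4$, and no larger constant works for all such laws. Laws that depend on the absolute sizes of the blocks, and three-dimensional floorplans, are not covered here.

## References

[1] R. Otten, Efficient floorplan optimization, in: Proceedings of the International Conference on Computer Design, 1983, pp. 499–502.

[2] L. Stockmeyer, Optimal orientations of cells in slicing floorplan designs, Inf. Control 57 (1983) 91–101.

[3] E. Rosenberg, Optimal module sizing in VLSI floorplanning by nonlinear programming, Methods Models Oper. Res. 33 (1989) 131–143.

[4] T.-S. Moh, T.-S. Chang, S.L. Hakimi, Globally optimal floorplanning for a layout problem, IEEE Trans. Circuits Syst. I 43 (1996) 713–720.

[5] T. Chen, M.K.H. Fan, On convex formulation of the floorplan area minimization problem, in: Proceedings of the International Symposium on Physical Design, 1998, pp. 124–128.

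[6] A. Unutulmaz, G. Dündar, F.V. Fernández, Area optimization on fixed analog floorplans using convex area functions, in: Proceedings of the Design, Automation and Test in Europe Conference, 2013, pp. 1843–1848.

[7] A. Unutulmaz, G. Dündar, F.V. Fernández, On the convex formulation of area for slicing floorplans, Integration, VLSI J. 50 (2015) 74–80.

[8] F.Y. Young, D.F. Wong, How good are slicing floorplans?, in: Proceedings of the International Symposium on Physical Design, 1997.

[9] P. Pan, W. Shi, C.L. Liu, Area minimization for hierarchical floorplans, in: Proceedings of the International Conference on Computer-Aided Design, 1994.

[10] H. Murata, K. Fujiyoshi, S. Nakatake, Y. Kajitani, VLSI module placement based on rectangle-packing by the sequence-pair, IEEE Trans. Comput.-Aided Des. Integr. Circuits Syst. 15 (1996) 1518–1524.

[11] P. Bose, J.F. Buss, A. Lubiw, Pattern matching for permutations, Inf. Process. Lett. 65 (1998) 277–283.

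[12] V. Šverák, New examples of quasiconvex functions, Arch. Ration. Mech. Anal. 119 (1992) 293–300.

[13] A. Guerra, Extremal rank-one convex integrands and a conjecture of Šverák, arXiv:1812.06689.

[14] K. Astala, T. Iwaniec, I. Prause, E. Saksman, A hunt for sharp $L^p$-estimates and rank-one convex variational integrals, arXiv:1403.1095.

[15] F.Y. Young, C.C.N. Chu, W.S. Luk, Y.C. Wong, Floorplan area minimization using Lagrangian relaxation, in: Proceedings of the International Symposium on Physical Design, 2000.

[16] E. Oberfield, D. Raval, Micro data and macro technology, Econometrica 89 (2021) 703–732.
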